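# Optimal kernel shapes at a given spread: affine area and a $(d+1)$-th root law for spatial intensity estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators of an intensity function $\lambda$ that replace each point in the union of $n$ independent copies of a point process in $\mathbb R^d$ by a probability density centred at that point. The densities are non-random but otherwise arbitrary and may depend on $\lambda$; only their overall spread $h_n$ is prescribed. Suppose that $\lambda$ is positive with $s\ge3$ derivatives, that the pair correlation function is bounded and that $n^{-1/(d+4)}\ll h_n\ll n^{-1/(d+2s)}$. We find the exact asymptotic minimum of the mean integrated squared error over a convex region inside the window, or over a torus. It is given by a maximal weighted affine surface area, and the optimal kernels are asymptotically unique and elliptical. On the torus, and for radial intensities on a ball, their volume is proportional to $\lambda^{-1/(d+1)}$, whereas Abramson's square root law gives $\lambda^{-d/2}$. For $d\ge2$ and equal spread, Abramson's law is suboptimal for every non-constant $\lambda$, by a factor that can be arbitrarily large. When the smoothness class is known, a data-driven estimator attains the same constant and, with a larger spread, the rate $n^{-2s/(d+2s)}$.

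*Keywords & Phrases:* Adaptive kernel estimator; Affine surface area; Bandwidth matrix; Infill asymptotics; Intensity function; Monge–Ampère equation; Point process.

## 1 Introduction

A point pattern is usually turned into a map of its intensity by placing a small bump of unit mass on each point. Let $\Phi_1,\Phi_2,\dots$ be independent and identically distributed simple point processes in a bounded open set $W\subset\mathbb R^d$, with intensity function $\lambda$ and pair correlation function $g$. Put $Y_n=\bigcup_{i\le n}\Phi_i$. We consider estimators
$$
\hat\lambda(x)=\frac1n\sum_{y\in Y_n}k_y(x-y),\tag{1}
$$
where each $k_y$ is a probability density on $\mathbb R^d$ with mean zero. If $k_y$ does not depend on $y$, this is the classical kernel estimator [4]. Abramson [1] proposed kernels whose radius is proportional to $\lambda(y)^{-1/2}$. For smooth $\lambda$ and bounded $g$, Van Lieshout [11] proved that this lowers the bias from order $h^2$ to order $h^4$ in the bandwidth $h$. The optimal bandwidth then moves from order $n^{-1/(d+4)}$ to order $n^{-1/(d+8)}$.

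In two or more dimensions a kernel has a shape and an orientation as well as a size, and direction-dependent bandwidths are proposed as a topic for further work in [12]. We ask which kernels $k_y$ are best when no form is imposed on them. Since they may depend on $\lambda$, we compare them at equal spread, that is, at equal mean squared displacement of the mass.

We answer this question for smooth positive $\lambda$, bounded $g$, and a range of spreads at which the classical rate is beaten. The best constant is the value of a variational problem for convex functions. On a torus, and for radial $\lambda$ on a ball, the problem is solved by an optimal transport map, and the kernel volume is proportional to $\lambda^{-1/(d+1)}$. For $d=1$ this is the square root law. For $d\ge2$ it differs from the usual multivariate form of that law.

Kernels that vary with the data point go back to Breiman, Meisel and Purcell [2], and expansions of their bias were given by Hall [7]. Terrell and Scott [16] studied optimal shapes for kernels that vary with the point of estimation instead. Sain [13] optimised point-dependent bandwidth matrices numerically. The idea of correcting the square root law by terms of higher order appears, on the line, in Jones, McKay and Hu [9]. Giné and Sang [6] showed that data-driven variable bandwidth density estimators reach the minimax rate for four derivatives in $\mathbb R^d$ and for six on the line.

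Our lower bound uses the classical argument for the optimality of Epanechnikov's kernel [5]. It also uses the device of testing a positive definite matrix field against the Hessian of a convex function, which Serre [15] combined with the periodic Monge–Ampère equation in fluid dynamics. Our variational problem is a weighted form of the affine Plateau problem of Trudinger and Wang [17].

The lower bound concerns centred kernels that do not depend on the observed pattern. It does not cover estimators that shift or reweight the points [14, 8]. As in [11], edge effects are set aside.

Section 2 states the sharp bound and the root law. Section 3 constructs estimators that attain the bound, including ones that do not use $\lambda$. The proofs are collected in Section 4.

## 2 Infill asymptotics and the root law

Errors are measured on a region $B$ of one of two kinds.

* **(C)** $B$ is a non-empty convex open set whose closure lies in $W$.
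* **(T)** $B=W=\mathbb R^d/\mathbb Z^d$. All functions of location are periodic, and the kernels in (1) are wrapped around the torus.

Write $|B|$ for the volume of $B$, $\|\cdot\|$ for the norm of $L^2(B)$, and $\operatorname{mise}\hat\lambda=\mathbb E\|\hat\lambda-\lambda\|^2$. Let $|f|_k$ be the largest supremum norm of the derivatives of $f$ of orders $0,\dots,k$. Fix an integer $s\ge3$ and a number $L>1$, and set
$$
\mathcal F=\{f\in C^s(\mathbb R^d): f\ge 1/L,\ |f|_s\le L\}.
$$
Let $\mathcal P$ be the class of laws of simple point processes on $W$ with $g\le L$ and with intensity function the restriction of some $\lambda\in\mathcal F$.

The *spread* $\sigma$ of (1) is defined by
$$
\sigma^2=\frac1d\int_W\int_{\mathbb R^d}|z|^2\,1\{y\in B\text{ or }y+z\in B\}\,k_y(z)\,dz\,\lambda(y)\,dy.\tag{2}
$$
It measures the displacement of all mass that starts or ends in $B$. For a fixed kernel rescaled to have covariance matrix $b^2I$, one has $\sigma^2\sim b^2\int_B\lambda$ as $b\to0$. A sequence of estimators has *spread at most $h_n$* if $\sigma_n\le(1+o(1))h_n$.

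For a density $\kappa$ and a positive definite matrix $M$, write
$$
\kappa_M(z)=(\det M)^{-1/2}\kappa(M^{-1/2}z),\qquad Q(\kappa)=\int\kappa^2.
$$
A *smooth kernel* is a spherically symmetric, compactly supported probability density of class $C^{s+d}$ with covariance matrix $I$. Rescaled Beta kernels with exponent $\gamma>s+d$ are examples. The Epanechnikov kernel with covariance matrix $I$ is
$$
\kappa^*(z)=\frac{Q_d}4\,(d+4-|z|^2)_+,\qquad Q_d=Q(\kappa^*)=\frac{2(d+2)}{v_d\,(d+4)^{1+d/2}},
$$
where $v_d$ is the volume of the unit ball. Every smooth kernel satisfies $Q(\kappa)\ge2\int\kappa\kappa^*-Q_d\ge Q_d$. Mollifying and rescaling $\kappa^*$ shows that $Q_d$ is the infimum.

Let $\mathcal U$ be the set of functions $u(x)=|x|^2/2+\phi(x)$ whose Hessian $D^2u$ is positive definite everywhere. Here $\phi$ is smooth, with compact support in $B$ in case (C) and periodic in case (T). Define
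$$
a_u=(\det D^2u)^{1/(d+2)},\qquad F(u)=\int_B\lambda\,a_u,\qquad \Omega=\sup_{u\in\mathcal U}F(u).
$$
When $\lambda\equiv1$, $F(u)$ is the affine surface area of the graph of $u$ over $B$.

Write $m_q=(|B|^{-1}\int_B\lambda^q)^{1/q}$ and $p=(d+2)/(d+1)$. The gradient of any $u\in\mathcal U$ maps $B$ diffeomorphically onto itself, so $\int_B\det D^2u=|B|$. The choice $\phi=0$ and Hölder's inequality therefore give
$$
|B|\,m_1\le\Omega\le|B|\,m_p.\tag{3}
$$
Finally, put $M_u=\Omega^{-1}a_u\,(D^2u)^{-1}$. The main result, proved in Section 4.2, is the following.

**Theorem 1.** *Assume (C) or (T), and let the law of $\Phi_1$ belong to $\mathcal P$. Let $h_n\to0$ and $nh_n^{d+4}\to\infty$. Consider sequences of estimators (1) with spread at most $h_n$, whose kernels $k_{n,y}$ are non-random but may depend on the law of $\Phi_1$.*

1. *Every such sequence satisfies*
$$
\liminf_{n\to\infty}\,nh_n^d\operatorname{mise}\hat\lambda\ \ge\ Q_d\,\Omega^{1+d/2}.\tag{4}
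$$
2. *If also $nh_n^{d+2s}\to0$, there is such a sequence, with compactly supported elliptical kernels, for which $nh_n^d\operatorname{mise}\hat\lambda\to Q_d\,\Omega^{1+d/2}$.*
3. *There is a measurable field $M^*$ of positive definite matrices on $B$ such that $M_{u_j}\to M^*$ in measure whenever $F(u_j)\to\Omega$. Every sequence for which $nh_n^d\operatorname{mise}\hat\lambda\to Q_d\,\Omega^{1+d/2}$ satisfies*
$$
\int_B\int_{\mathbb R^d}\big|h_n^dk_{n,y}(h_nz)-\kappa^*_{M^*(y)}(z)\big|\,dz\,dy\to0.
$$

The condition $nh_n^{d+4}\to\infty$ says that $1/(nh_n^d)$ is of smaller order than the classical rate $n^{-4/(d+4)}$. With five derivatives, as in [11], part 2 includes $h_n=n^{-1/(d+8)}$. The matrix $D^2u/a_u$ is the Blaschke metric of the graph of $u$, so the optimal kernels are supported on balls of one common radius in the limiting metric.

In two cases the solution is explicit.

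**Theorem 2.** *Consider the setting of Theorem 1.*

1. *Suppose that (T) holds, or that $B$ is a ball and $\lambda$ is radially symmetric on $B$. Then $\Omega=|B|\,m_p$. Let $u$ be the convex solution of*
$$
\det D^2u=(\lambda/m_p)^{(d+2)/(d+1)}\tag{5}
$$
*for which $u-|x|^2/2$ is periodic or, on the ball, $u$ is radial and $C^1$. Then*
$$
M^*=\frac{\det D^2u}{|B|\,\lambda}\,(D^2u)^{-1},\qquad \sqrt{\det M^*}\ \propto\ \lambda^{-1/(d+1)}.\tag{6}
$$
2. *If (T) holds and all $k_{n,y}$ are spherically symmetric, then (4) holds with $\Omega$ replaced by $m_{1+d/2}$.*

The gradient of $u$ in (5) is the optimal transport map from the distribution with density proportional to $\lambda^p$ to the uniform distribution. For example, let $\lambda(x)=\lambda_1(x_1)\lambda_2(x_2)$ on the two-dimensional torus. Then $M^*$ is diagonal, with entries proportional to $\lambda_2^{1/3}/\lambda_1$ and $\lambda_1^{1/3}/\lambda_2$. Abramson's law makes both proportional to $1/(\lambda_1\lambda_2)$.

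**Corollary 1.** *In the setting of Theorem 1, consider Abramson's estimator $k_y=\kappa_{h_n^2I/(|B|\lambda(y))}$ with a smooth kernel $\kappa$. Its spread is asymptotic to $h_n$, and $nh_n^d$ times its integrated variance tends to $Q(\kappa)(|B|m_{1+d/2})^{1+d/2}$. This limit is at least*
$$
(m_{1+d/2}/m_p)^{1+d/2}
$$
*times the constant in (4). For $d\ge2$ this factor exceeds one unless $\lambda$ is constant on $B$, and it is unbounded over smooth positive $\lambda$.*

As $\lambda$ approaches the indicator of a fraction $\theta$ of $B$, the factor approaches $\theta^{-(d-1)/2}$. By Theorem 2, on the torus this loss cannot be avoided by any spherical kernels.

## 3 Adaptive infill asymptotics

We now construct the estimators. For a symmetric matrix field $A$, write $\operatorname{div}\operatorname{div}A=\sum_{i,j}\partial_i\partial_jA_{ij}$. Call $A$ *admissible* if it is uniformly positive definite on $\mathbb R^d$, is bounded together with each of its derivatives, and satisfies
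$$
\operatorname{div}\operatorname{div}A=0\ \text{ on }B,\qquad \int_B\operatorname{tr}A=d.\tag{7}
$$
This definition does not involve $\lambda$. The kernel at $y$ will have covariance matrix close to $h^2A(y)/\lambda(y)$, so Abramson's law corresponds to $A=I/|B|$. The integrated variance will be governed by
$$
J_\lambda(A)=\int_B\lambda^{1+d/2}(\det A)^{-1/2}.
$$

**Proposition 1.** *For $\lambda\in\mathcal F$, the infimum of $J_\lambda(A)$ over admissible $A$ equals $\Omega^{1+d/2}$.*

Fix an admissible $A$, a smooth kernel $\kappa$ and a function $f\in\mathcal F$. For a field $M$ of positive definite matrices, define
$$
K_Mf(x)=\int\kappa_{h^2M(y)}(x-y)f(y)\,dy,
$$
and define $K_M$ on measures in the same way. Put
$$
\Psi[M](x)=2\int_0^1(1-t)\int_{\mathbb R^d}zz^T f(x-thz)\,\kappa_{M(x-thz)}(z)\,dz\,dt.
$$
Starting from $M_0=A/f$, set
$$
M_{j+1}=M_j+(A-\Psi[M_j])/f.\tag{8}
$$

**Proposition 2.** *There are $C,h_0>0$ such that, for all $f\in\mathcal F$ and $h\le h_0$, the field $M=M_{s-3}$ is well defined, takes values in a fixed compact set of positive definite matrices, and satisfies*
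$$
|M|_s\le C,\qquad |M-A/f|_0\le Ch,\qquad \sup_B|K_Mf-f|\le Ch^s.
$$

Thus a vanishingly small change in the kernel shapes removes the bias up to the full smoothness of $f$.

To obtain an estimator that does not use $\lambda$, we take $f$ to be a pilot estimate. Let $B^+$ be an open neighbourhood of $\overline B$ with closure in $W$; in case (T), let $B^+=B$. Let $\check\lambda$ be an ordinary kernel estimator with bandwidth $n^{-1/(d+2s)}$. Its kernel is bounded and compactly supported, has integral one, and has vanishing moments of orders $1,\dots,s-1$. Let $f_n$ be the element nearest to $\check\lambda$, in $L^2(B^+)$, of a finite $1/n$-net of $\mathcal F$ for that norm. Compute $M=M_{s-3}$ from $f=f_n$ and $h=h_n$, and set
$$
\tilde\lambda(x)=\frac1n\sum_{y\in Y_n}\kappa_{h_n^2M(y)}(x-y).
$$
Each point still contributes a centred elliptical probability density. The next result is proved in Section 4.3.

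**Theorem 3.** *Assume (C) or (T), and let $s$ and $L$ be known.*

1. *If $h_n=n^{-1/(d+2s)}$, then $\sup_{\mathcal P}\operatorname{mise}\tilde\lambda=O(n^{-2s/(d+2s)})$.*
2. *If $nh_n^{d+2s}\to0$, then for every law in $\mathcal P$ we have $nh_n^d\operatorname{mise}\tilde\lambda\to Q(\kappa)J_\lambda(A)$, and $\sigma_n/h_n\to1$ in probability.*
3. *If $nh_n^{d+2s}\to0$, then $A$ and $\kappa$ can be selected from the data so that, for every law in $\mathcal P$, $\sigma_n/h_n\to1$ in probability and*
$$
nh_n^d\operatorname{mise}\tilde\lambda\to Q_d\,\Omega^{1+d/2}.
$$

The rate in part 1 is the usual minimax rate for $s$ derivatives. For $s=5$ it is $n^{-10/(d+10)}$, whereas the square root law with known $\lambda$ gives $n^{-8/(d+8)}$ in general [11].

## 4 Proofs and technicalities

Throughout, $h=h_n$ is small and $C$ denotes constants that do not depend on $n$ or $h$. In Sections 4.1 and 4.3 the constants are also uniform over $\mathcal P$.

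### 4.1 Auxiliary lemmas for the stochastic error

Let $\xi(dy)=Y_n(dy)/n-\lambda(y)\,dy$ on $W$. For a bounded function $\psi$ that vanishes outside a cube $D=[-R,R]^d$, write
$$
\xi_x(\psi)=h^{-d}\int\psi\Big(\frac{x-y}h\Big)\,\xi(dy),\qquad x\in B.
$$

**Lemma 1.** *Let $\psi_x(z)$ be non-random, jointly measurable, bounded by one in absolute value, and zero for $z\notin D$. Then*
$$
\mathbb E\,\Big|\,nh^d\int_B\xi_x(\psi_x)^2dx-\int_B\lambda(x)\int\psi_x(z)^2dz\,dx\,\Big|\le C(n^{-1/2}+h^{1/2}),
$$
*where $C$ does not depend on $\psi$.*

**Proof of Lemma 1:** Put $X_i(x)=h^{-d/2}\sum_{y\in\Phi_i}\psi_x((x-y)/h)$ and $\bar X_i=X_i-\mathbb EX_i$. The random variable in the lemma is
$$
T=\frac1n\sum_i\|\bar X_i\|^2+\frac1n\sum_{i\ne j}\langle\bar X_i,\bar X_j\rangle.
$$
Since $\lambda$ is Lipschitz and $\lambda$ and $g$ are bounded, the covariance function $c$ of $X_1$ satisfies
$$
c(x,x)=\lambda(x)\int\psi_x^2+O(h),\qquad |c(x,x')|\le C\,1\{|x-x'|\le Ch\}+Ch^d.
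$$
The first relation gives $\mathbb ET$ up to $O(h)$. The second term of $T$ has mean zero and variance at most $2\iint c^2=O(h^d)$.

For the first term of $T$, write $\|\bar X_i\|^2=\sum_{y\in\Phi_i}q(y)+R_i$, where
$$
q(y)=h^{-d}\int_B\psi_x((x-y)/h)^2dx\le C.
$$
The remainder $R_i$ has two parts. One is a sum over pairs of distinct points, whose terms are bounded and vanish unless the points are within distance $Ch$. The other is $-2\langle X_i,\mathbb EX_i\rangle+\|\mathbb EX_i\|^2$, where $\|\mathbb EX_i\|\le Ch^{d/2}$ and $\mathbb E\|X_i\|^2\le C$. Hence $\mathbb E|R_i|\le Ch^{d/2}$. Finally, the average over $i$ of $\sum_{y\in\Phi_i}q(y)$ has variance $O(1/n)$. $\square$

**Lemma 2.** *Let $A$ be admissible and $\kappa$ a smooth kernel. Let $M$ be a possibly random field with $|M|_s\le C$ and with values in a fixed compact set of positive definite matrices. Put $\eta=h+\sup_B|M-A/\lambda|$. Then*
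$$
nh^d\,\mathbb E\|K_M\xi\|^2\le C(1+nh^{d+2s}).
$$
*If $nh^{d+2s}\to0$ and $\mathbb E\eta^2\to0$, then $nh^d\|K_M\xi\|^2\to Q(\kappa)J_\lambda(A)$ in mean. The convergence is uniform over $\mathcal P$ if that of $\mathbb E\eta^2$ is.*

**Proof of Lemma 2:** Choose a compact convex set $\mathcal K$ of positive definite matrices that contains a fixed neighbourhood of the values of $M$ and $A/\lambda$. Choose $D$ so large that every $\kappa_N$ with $N\in\mathcal K$ is supported in $D/2$.

We have $K_M\xi(x)=\xi_x(\psi_x)$ with $\psi_x(z)=\kappa_{M(x-hz)}(z)$. Let $P_x$ be the Taylor polynomial of degree $s-1$ at zero of $z\mapsto M(x-hz)$. On $D$ it approximates this function to within $Ch^s$. Moreover, $P_x-A(x)/\lambda(x)$ and all its derivatives in $z$ are $O(\eta)$ on $D$. Decompose $\psi_x=\psi_x^0+\psi_x^1+\psi_x^2$ on $D$, where
$$
\psi^0_x=\kappa_{A(x)/\lambda(x)},\qquad \psi^1_x(z)=\kappa_{P_x(z)}(z)-\psi^0_x(z).
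$$
Then $|\psi^1_x|_{d+1}\le C\eta$ and $|\psi^2_x|_0\le Ch^s$.

The function $\psi^0_x$ is non-random. By Lemma 1, $nh^d\int_B\xi_x(\psi^0_x)^2dx$ tends to $Q(\kappa)J_\lambda(A)$ in mean.

Expand $\psi^1_x$ in the sines and cosines $e_k$ on $D$, extended by zero outside $D$. Since $\psi_x^1$ vanishes near $\partial D$, its coefficients are bounded by $C\eta w_k$ for a non-random summable sequence $(w_k)$. As $\eta$ is bounded, Lemma 1 gives
$$
\mathbb E\Big[\eta^2\,nh^d\int_B\xi_x(e_k)^2dx\Big]\le C(\mathbb E\eta^2+n^{-1/2}+h^{1/2})
$$
uniformly in $k$. By Minkowski's inequality, a bound of the same form holds for $nh^d\,\mathbb E\int_B\xi_x(\psi^1_x)^2dx$.

Lastly, $Y_n$ is a positive measure, so $|\xi_x(\psi_x^2)|\le Ch^s(|\xi_x(1_D)|+1)$. Therefore
$$
nh^d\,\mathbb E\int_B\xi_x(\psi^2_x)^2dx\le C(h^{2s}+nh^{d+2s}).
$$
The triangle inequality yields both claims. $\square$

### 4.2 Proofs of propositions and theorems: non-random kernels

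**Proof of Proposition 1:** Let $A$ be admissible and $u\in\mathcal U$. By (7), $\int_B\operatorname{tr}(A\,D^2u)=d$. Hölder's inequality and the inequality of arithmetic and geometric means give
$$
F(u)\le\Big(\int_B\det(A\,D^2u)^{1/d}\Big)^{d/(d+2)}J_\lambda(A)^{2/(d+2)}\le J_\lambda(A)^{2/(d+2)}.
$$
Hence $J_\lambda(A)\ge\Omega^{1+d/2}$.

For the converse, we work in the space of continuous symmetric matrix fields on $\overline B$. On positive semi-definite fields, the functional
$$
G(S)=\int_B\lambda\,(\det S)^{1/(d+2)}
$$
is continuous, concave and increasing. The positive definite fields with $G(S)>\Omega$ therefore form a non-empty open convex set $O$. By the definition of $\Omega$, it does not meet the affine space of fields $I+D^2\phi$, where $\phi$ is smooth and compactly supported in $B$, or periodic in case (T).

By the Hahn–Banach theorem there is a non-zero symmetric matrix-valued measure $\mu$ on $\overline B$ such that
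$$
\langle\mu,D^2\phi\rangle=0\ \text{ for all such }\phi,\qquad \langle\mu,S\rangle>\langle\mu,I\rangle\ \text{ for }S\in O.
$$
Adding a positive semi-definite field to an element of $O$ gives an element of $O$, so $\mu$ is positive semi-definite. Normalise it by $\langle\mu,I\rangle=d$. Since $G$ is homogeneous of degree $d/(d+2)$,
$$
\langle\mu,S\rangle\ge d\,\big(G(S)/\Omega\big)^{1+2/d}\tag{9}
$$
for all continuous positive definite $S$. Every bounded Borel positive semi-definite field is a bounded limit of such fields, almost everywhere for both Lebesgue measure and $\operatorname{tr}\mu$. So (9) holds for these fields too.

Let $A_0$ be the density of the absolutely continuous part of $\mu$. For $\varepsilon>0$, put
$$
A_\varepsilon=A_0+\varepsilon I,\qquad w=\lambda^{1+d/2}(\det A_\varepsilon)^{-1/2}.
$$
Take $S=wA_\varepsilon^{-1}$, redefined as zero on a Lebesgue null set that carries the singular part of $\mu$. Then $G(S)=\int_Bw=J_\lambda(A_\varepsilon)$, which is finite and positive, and $\langle\mu,S\rangle\le dJ_\lambda(A_\varepsilon)$. Now (9) gives $J_\lambda(A_\varepsilon)\le\Omega^{1+d/2}$.

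It remains to smooth $\mu$. In case (C), we may assume that $B$ contains the ball $b(0,r)$. For $0<t<1$, let $\chi_t$ be a smooth probability density supported in $b(0,rt/2)$, and set
$$
A^t(x)=(\mu*\chi_t)((1-t)x).
$$
For $x\in B$, convexity gives $b((1-t)x,rt)\subset B$. Hence $\operatorname{div}\operatorname{div}A^t=0$ on $B$. In case (T), take $r=1$ and $A^t=\mu*\chi_t$.

In both cases $\int_B\operatorname{tr}A^t\le d(1-t)^{-d}$. Also, $A^t$ dominates the field obtained in the same way from $A_0$, and that field tends to $A_0$ in $L^1(B)$ as $t\to0$. By bounded convergence,
$$
\limsup_{t\to0}J_\lambda(A^t+\varepsilon I)\le J_\lambda(A_\varepsilon)\le\Omega^{1+d/2}.
$$
The field $(A^t+\varepsilon I)/\tau$ is admissible for some $\tau\le(1-t)^{-d}+\varepsilon|B|$, and division by $\tau$ multiplies $J_\lambda$ by $\tau^{d/2}$. Let $t\to0$ and then $\varepsilon\to0$. $\square$

**Proof of Proposition 2:** Put $\Gamma(y,z)=f(y)\kappa_{M(y)}(z)$, so that $K_Mf(x)=\int\Gamma(x-hz,z)\,dz$. For every $y$,
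$$
\int\Gamma(y,z)\,dz=f(y),\qquad \int z\,\Gamma(y,z)\,dz=0,\qquad\int zz^T\,\Gamma(y,z)\,dz=f(y)M(y).
$$
Taylor's formula in the first argument of $\Gamma$, with integral remainder, gives the exact identity
$$
K_Mf-f=\frac{h^2}2\operatorname{div}\operatorname{div}\Psi[M].\tag{10}
$$
Define
$$
N[M](x)=\Psi[M](x)-f(x)M(x)=2\int_0^1(1-t)\int zz^T\{\Gamma(x-thz,z)-\Gamma(x,z)\}\,dz\,dt.
$$
Then (8) reads $M_{j+1}=(A-N[M_j])/f$.

Fix a compact convex set $\mathcal K$ of positive definite matrices that contains a fixed neighbourhood of the values of $A/f$ for all $f\in\mathcal F$. Consider fields $M,M'$ with values in $\mathcal K$ and with $|M|_s$ and $|M'|_s$ bounded. The corresponding functions $\Gamma,\Gamma'$ vanish for $z$ outside a fixed ball. Since $\kappa\in C^{s+1}$, the chain rule gives, uniformly in $z$,
$$
|\Gamma(\cdot,z)|_s\le C,\qquad |\Gamma(\cdot,z)-\Gamma'(\cdot,z)|_k\le C|M-M'|_k\quad(k\le s).
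$$
Consequently,
$$
|N[M]|_s\le C,\qquad |N[M]|_{s-1}\le Ch,\qquad |N[M]-N[M']|_k\le Ch\,|M-M'|_{k+1}\quad(k<s).
$$

By induction, the first two bounds show that $|M_j|_s\le C$ and $|M_j-M_0|_0\le Ch$ for $j\le s-2$. In particular, the $M_j$ take values in $\mathcal K$ when $h$ is small. The last two bounds give, again by induction,
$$
|M_{j+1}-M_j|_{s-1-j}\le Ch^{j+1},\qquad 0\le j\le s-3.
$$
Now $\Psi[M_j]-A=f\,(M_j-M_{j+1})$, so $|\Psi[M_{s-3}]-A|_2\le Ch^{s-2}$. Combine this with (7) and (10). $\square$

**Proof of Theorem 1:** *Part 1.* By passing to a subsequence, we may assume that $nh^d\operatorname{mise}\hat\lambda$ is bounded. Since $nh^{d+4}\to\infty$, this implies $\|\mathbb E\hat\lambda-\lambda\|=o(h^2)$.

Fix $u=|x|^2/2+\phi\in\mathcal U$, and let
$$
\beta(y,z)=u(y+z)-u(y)-\nabla u(y)\cdot z\ \ge0.
$$
The difference $\beta(y,z)-|z|^2/2$ equals $\phi(y+z)-\phi(y)-\nabla\phi(y)\cdot z$. It vanishes unless $y\in B$ or $y+z\in B$. Because the kernels have mean zero, its integral against $k_y(z)\lambda(y)\,dz\,dy$ equals $\int_B\phi\,(\mathbb E\hat\lambda-\lambda)=o(h^2)$. By (2), therefore,
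$$
2\int_B\int\beta(y,z)\,k_y(z)\,dz\,\lambda(y)\,dy\le dh^2(1+o(1)).\tag{11}
$$

Put $\bar k_y(z)=h^dk_y(hz)$ and $\omega_y=\kappa^*_{M_u(y)}$. Since $(\det M_u)^{-1/2}=\Omega^{d/2}a_u$,
$$
\omega_y(z)=\frac{Q_d}4\Omega^{d/2}\big\{(d+4)a_u(y)-\Omega\,z^TD^2u(y)z\big\}_+,\qquad \int\omega_y^2=Q_d\,\Omega^{d/2}a_u(y).
$$
There is a $c>0$ with $D^2u\ge cI$ on $\mathbb R^d$. Choose $R$ such that $\Omega cR^2\ge(d+4)\sup a_u$. Then $\omega_y$ vanishes for $|z|>R$. Moreover, for all $z$,
$$
\omega_y(z)\ge\frac{Q_d}4\Omega^{d/2}\big\{(d+4)a_u(y)-2\Omega h^{-2}\beta(y,hz)\big\}-Ch.\tag{12}
$$
For $|z|\le R$ this follows from Taylor's theorem. For $|z|>R$ the expression in braces is non-positive, because $2\beta(y,hz)\ge ch^2|z|^2$.

The square of a sum of non-negative terms is at least the sum of their squares. Hence
$$
n\operatorname{Var}\hat\lambda(x)\ge\int k_y(x-y)^2\lambda(y)\,dy-(\mathbb E\hat\lambda(x))^2.
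$$
Let $B_n=\{y:b(y,Rh)\subset B\}$, so that $|B\setminus B_n|\to0$. Integrating over $x\in B$ gives
$$
nh^d\operatorname{mise}\hat\lambda\ge\int_{B_n}\lambda(y)\int_{|z|\le R}\bar k_y(z)^2\,dz\,dy-O(h^d).
$$
Write $\bar k_y^2=(\bar k_y-\omega_y)^2+2\omega_y\bar k_y-\omega_y^2$, and bound the integral of the middle term by (12) and (11). The result is
$$
nh^d\operatorname{mise}\hat\lambda\ge\int_{B_n}\lambda(y)\int_{|z|\le R}(\bar k_y-\omega_y)^2\,dz\,dy+\frac{Q_d}2\Omega^{d/2}\big\{(d+2)F(u)-d\,\Omega\big\}-o(1).\tag{13}
$$
Dropping the first term and letting $F(u)\to\Omega$ proves (4).

*Part 2.* Fix an admissible $A$ and a smooth kernel $\kappa$. Let $M$ be the field of Proposition 2 for $f=\lambda$, and take $k_y=\kappa_{h^2M(y)}$. Then
$$
\hat\lambda-\lambda=K_M\xi+(K_M\lambda-\lambda)
$$
on $B$. By Proposition 2 and Lemma 2, $nh^d\operatorname{mise}\hat\lambda\to Q(\kappa)J_\lambda(A)$. Points outside $B$ can send mass into $B$ only from a set of volume $O(h)$, so
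$$
\sigma^2=\frac{h^2}d\int_B\lambda\operatorname{tr}M+O(h^3).\tag{14}
$$
By (7) this equals $h^2(1+o(1))$. In view of Proposition 1, we can choose pairs $(A_j,\kappa_j)$ with $Q(\kappa_j)J_\lambda(A_j)\to Q_d\Omega^{1+d/2}$. It suffices to let $j$ tend to infinity slowly enough with $n$.

*Part 3.* Consider a sequence of estimators for which $nh^d\operatorname{mise}\hat\lambda\to Q_d\Omega^{1+d/2}$. Both $\bar k_y$ and $\omega_y$ are probability densities, so
$$
\Delta_{n,u}(y):=\int|\bar k_y-\omega_y|=2\int(\omega_y-\bar k_y)_+.
$$
The support of $\omega_y$ has volume $C/a_u(y)$. The Cauchy–Schwarz inequality and (13) thus give
$$
\limsup_{n\to\infty}\int_B\lambda\,a_u\,\Delta_{n,u}^2\le C\,(\Omega-F(u)),\tag{15}
$$
where $C$ does not depend on $u$.

Next we show that $a_u$ is rarely small when $F(u)$ is close to $\Omega$. Let $\Lambda$ be the measure with density $\lambda$ on $B$. For $0<t<1$, the function $u_t=(1-t)u+t|x|^2/2$ belongs to $\mathcal U$. It satisfies both $a_{u_t}\ge(1-t)a_u$ and $a_{u_t}\ge t^{d/(d+2)}$. Using the first bound on $\{a_u>t\}$ and the second elsewhere,
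$$
\Omega\ge F(u_t)\ge(1-t)\big(F(u)-t\Lambda(B)\big)+t^{d/(d+2)}\Lambda\{a_u\le t\}.
$$
If $F(u_j)\to\Omega$, it follows that $\limsup_j\Lambda\{a_{u_j}\le t\}\le Ct^{2/(d+2)}$. Since $\Delta_{n,u}\le2$ and $t$ is arbitrary, (15) yields
$$
\lim_{j\to\infty}\limsup_{n\to\infty}\int_B\Delta_{n,u_j}(y)\,dy=0.\tag{16}
$$

By part 2, with $h_n=n^{-1/(d+5)}$ for instance, at least one sequence of estimators attains the bound. So (16) shows that the functions $(y,z)\mapsto\kappa^*_{M_{u_j}(y)}(z)$ form a Cauchy sequence in $L^1(B\times\mathbb R^d)$. Interlacing two maximising sequences shows that the limit does not depend on $(u_j)$.

The map $M\mapsto\kappa^*_M$ into $L^1(\mathbb R^d)$ is continuous and injective. If a sequence of matrices leaves every compact subset of the positive definite cone, then along a subsequence the mass escapes to infinity or concentrates near a hyperplane, so there is no limit in $L^1$. The map is therefore a homeomorphism onto a closed set. Hence the limit above has the form $\kappa^*_{M^*(y)}(z)$, and $M_{u_j}\to M^*$ in measure. The last claim now follows from (16). $\square$

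**Proof of Theorem 2:** *Part 1.* Put $\rho=(\lambda/m_p)^p$. Then
$$
\int_B\rho=|B|,\qquad \int_B\lambda\rho^{1/(d+2)}=|B|\,m_p.
$$
It suffices to find $u_j\in\mathcal U$ whose Hessians converge boundedly and almost everywhere to that of the solution $u$ of (5). Indeed, $F(u_j)\to|B|m_p$ then, so $\Omega=|B|m_p$ by (3). Theorem 1 gives $M^*=\Omega^{-1}\rho^{1/(d+2)}(D^2u)^{-1}$. This is (6), and $\det M^*=\Omega^{-d}\rho^{-2/(d+2)}$ is proportional to $\lambda^{-2/(d+1)}$.

In case (T) we use the following result ([3]; see [10] for smooth data). If $\rho$ is a positive Hölder continuous function on the torus with integral one, there is a periodic $\phi\in C^2$, unique up to a constant, such that $I+D^2\phi$ is positive definite with determinant $\rho$. Mollifying $\phi$ gives the $u_j$.

For a ball, which we centre at the origin, the solution is given by
$$
\nabla u(x)=T(|x|)\frac x{|x|},\qquad T(r)^d=d\int_0^r\rho(t)\,t^{d-1}dt.
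$$
Its Hessian has radial eigenvalue $T'(r)$ and tangential eigenvalues $T(r)/r$, with product $\rho$. Approximate $\rho$ almost everywhere by smooth radial functions $\rho_j$ with integral $|B|$. Choose them uniformly bounded away from zero and infinity, constant near the origin and equal to one near $\partial B$. The corresponding $T_j$ satisfy $T_j(r)=r$ near $\partial B$. They therefore define functions $u_j\in\mathcal U$, whose Hessians converge as required.

*Part 2.* Let $\rho$ be any smooth positive function on the torus with integral one. Solve $\Delta\phi=d(\rho-1)$ and put $u=|x|^2/2+\phi$, which need not be convex. Let $\bar\beta(y,z)$ be the mean of $\beta(y,\cdot)$ over the sphere of radius $|z|$. By Taylor's theorem, and because $u-(\min\rho)|x|^2/2$ is subharmonic,
$$
2\bar\beta(y,z)=\rho(y)|z|^2+O(|z|^3),\qquad 2\bar\beta(y,z)\ge(\min\rho)|z|^2.
$$
On the torus, (11) does not require convexity. For spherically symmetric kernels it is unchanged when $\beta$ is replaced by $\bar\beta$.

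The derivation of (13) used $\Omega$ only as a positive number. It therefore applies with $\bar\beta$, $\rho I$ and $m_{1+d/2}$ in place of $\beta$, $D^2u$ and $\Omega$. The term $F(u)$ becomes $\int_B\lambda\rho^{d/(d+2)}$, which tends to $m_{1+d/2}$ as $\rho\to\lambda^{1+d/2}/\int_B\lambda^{1+d/2}$ uniformly. $\square$

**Proof of Corollary 1:** Apply (14) and Lemma 1 as follows. The field $M=I/(|B|\lambda)$ has spread asymptotic to $h$ by (14). The functions $\psi_x(z)=\kappa_{M(x-hz)}(z)$ are non-random and converge uniformly to $\kappa_{M(x)}(z)$. By Lemma 1, $nh^d$ times the integrated variance tends to
$$
Q(\kappa)J_\lambda(I/|B|)=Q(\kappa)\,(|B|m_{1+d/2})^{1+d/2}.
$$
The comparison with (4) follows from (3) and $Q(\kappa)\ge Q_d$.

For $d\ge2$ we have $1+d/2>p$, so $m_{1+d/2}>m_p$ unless $\lambda$ is constant on $B$. If $\lambda$ tends boundedly to the indicator of a set of volume $\theta|B|$, then $m_q\to\theta^{1/q}$ and the factor tends to $\theta^{-(d-1)/2}$. $\square$

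### 4.3 Proofs of theorems: data-driven kernels

**Proof of Theorem 3:** Let $b=n^{-1/(d+2s)}$. On $B^+$, the bias of $\check\lambda$ is $O(b^s)$ by Taylor's theorem, and its variance is $O(1/(nb^d))$ because $g$ is bounded. The choice of $f_n$ gives
$$
\|f_n-\lambda\|_{L^2(B^+)}\le2\|\check\lambda-\lambda\|_{L^2(B^+)}+1/n,
$$
and hence
$$
\mathbb E\|f_n-\lambda\|^2_{L^2(B^+)}\le Cn^{-2s/(d+2s)}.\tag{17}
$$
The functions in $\mathcal F$ are uniformly bounded and uniformly Lipschitz. So (17) implies that $\mathbb E\sup_B|f_n-\lambda|^2\to0$, uniformly over $\mathcal P$. By Proposition 2, the same is true of $\mathbb E\eta^2$ in Lemma 2.

On $B$, decompose the error as
$$
\tilde\lambda-\lambda=K_M\xi+(K_Mf_n-f_n)+\big\{K_M(\lambda-f_n)-(\lambda-f_n)\big\}.
$$
Since $f_n\in\mathcal F$, the second term is at most $Ch^s$ in absolute value. The kernel of $K_M$ is bounded by $Ch^{-d}1\{|x-y|\le Ch\}$. By Young's inequality, the third term has norm at most $C\|f_n-\lambda\|_{L^2(B^+)}$. Part 1 now follows from (17) and the first claim of Lemma 2.

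If $nh^{d+2s}\to0$, the mean squared norms of the second and third terms are $o(1/(nh^d))$. Lemma 2 and (14) then give
$$
\sup_{\mathcal P}\Big\{\mathbb E\,\big|nh^d\|\tilde\lambda-\lambda\|^2-Q(\kappa)J_\lambda(A)\big|+\mathbb E\,\big|\sigma^2/h^2-1\big|\Big\}\to0.\tag{18}
$$
This proves part 2.

For part 3, take a countable set of admissible fields that is dense among all admissible fields in the supremum norm on $\overline B$. Take also a sequence of smooth kernels along which $Q(\kappa)\to Q_d$. Enumerate all resulting pairs as $(A_j,\kappa_j)$ and put $c_j(f)=Q(\kappa_j)J_f(A_j)$. By Proposition 1,
$$
\inf_jc_j(\lambda)=Q_d\,\Omega^{1+d/2}\qquad\text{for every }\lambda\in\mathcal F.
$$

For fixed $m$, select the first index $j\le m$ that minimises $c_j(f_n)$. By (17), $\mathbb E\max_{j\le m}|c_j(f_n)-c_j(\lambda)|\to0$ uniformly over $\mathcal P$. Summing (18) over $j\le m$ then shows that the selected estimator satisfies (18) with $\min_{j\le m}c_j(\lambda)$ in place of $Q(\kappa)J_\lambda(A)$.

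This convergence is uniform over $\mathcal P$ for each $m$. It therefore persists along some sequence $m_n\to\infty$ that does not depend on the unknown law. Since $\min_{j\le m_n}c_j(\lambda)\to Q_d\,\Omega^{1+d/2}$, part 3 follows. $\square$
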